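# A Single-Potential Proof of the Voted-Perceptron Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a self-contained proof of Freund and Schapire's error bound for the voted perceptron, and of the mistake bound for inseparable data behind it, with the original constants. The mistake bound is read off from one sum of squares that falls by at least a fixed amount at every mistake. The proof needs no reduction to the separable case, no Cauchy–Schwarz inequality and no parameter optimization. It has fewer steps than the simplest earlier proof known to us, although the two are of similar length.

## 1 INTRODUCTION

The theorem of Block [3] and Novikoff [13] limits the perceptron algorithm to $(R/\gamma)^2$ mistakes on instances of length at most $R$ that are separable with margin $\gamma$. Freund and Schapire [5] extended it to arbitrary data. Their bound is $((R+D)/\gamma)^2$, where $D$ is the Euclidean norm of the amounts by which the examples miss the margin. Combined with a conversion of Helmbold and Warmuth [7], this gives their main result, a bound on the expected error of the voted perceptron.

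Their proof, which is related to one of Klasner and Simon [8], makes the data separable by giving each example a coordinate of its own. It then applies the Block–Novikoff theorem, optimizes the scale of the new coordinates, and checks that no prediction has changed. Later proofs stay in the original space. They estimate the length of the final vector and its correlation with a comparison vector, and join these estimates by the Cauchy–Schwarz or Hölder inequality. See [9, 10] for the hinge loss and [2, 11, 14] for its square and other powers.

For separable data there is another classical argument, due to Ridgway [15] and presented by Block and Levin [4] (see also Bauschke and Tung [1]). It shows that each mistake brings the perceptron closer to a suitable multiple of the separating vector. Such distances are also a standard tool for inseparable data, as in Gentile and Warmuth [6], but there a mistake can increase the distance. Shalev-Shwartz and Singer [12] measure progress instead by an increasing dual objective, which they bound by weak duality.

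In this paper we add to Ridgway's squared distance one square for each mistaken example, weighted so that the total falls at every mistake. The extra squares come from Freund and Schapire's extra coordinates, so both ingredients are borrowed. Our contribution is the observation that, used together, they yield the exact bound in one calculation.

Section 2 recalls the algorithm. Section 3 contains the whole proof, followed by a comparison with earlier ones, and Section 4 sums up.

## 2 THE ALGORITHM

An example is a pair $(\mathbf x,y)\in\mathbb R^n\times\{-1,+1\}$. The value of $\operatorname{sign}(0)$ may be any fixed element of $\{-1,0,+1\}$.

The *on-line perceptron* keeps a vector $\mathbf v$, initially $\mathbf 0$. Round $i$ is a *mistake* if $\operatorname{sign}(\mathbf v\cdot\mathbf x_i)\ne y_i$, which implies $y_i(\mathbf v\cdot\mathbf x_i)\le0$. After a mistake, $y_i\mathbf x_i$ is added to $\mathbf v$. Other rounds leave $\mathbf v$ alone.

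Write $\mathbf w_r$ for the vector held after $r$ rounds, so that $\mathbf w_0=\mathbf 0$. After one pass through $m$ training examples, the *voted perceptron* labels an instance $\mathbf x$ with $\operatorname{sign}(s)$, where

$$s=\sum_{r=1}^m\operatorname{sign}(\mathbf w_r\cdot\mathbf x).$$

Grouping the terms between consecutive updates gives the survival-time weights of [5, Figure 1] with $T=1$.

## 3 ANALYSIS

We first bound the number of on-line mistakes. We then bound the error of the vote in terms of that number.

### 3.1 THE ON-LINE PERCEPTRON ON ARBITRARY DATA

The following statement contains Theorem 2 of [5]. Its case $D=0$ contains the Block–Novikoff theorem.

**Theorem 1 (Freund and Schapire)** *Let $M$ be the set of rounds in which the on-line perceptron errs on a finite sequence of examples. Fix a unit vector $\mathbf u$ and $\gamma>0$, and put $d_i=\max\{0,\gamma-y_i(\mathbf u\cdot\mathbf x_i)\}$. If $R,D\ge0$ satisfy $\|\mathbf x_i\|\le R$ for $i\in M$ and $\sum_{i\in M}d_i^2\le D^2$, then*

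$$|M|\le\left(\frac{R+D}{\gamma}\right)^2 .$$

**Proof:** We may assume $R,D>0$, since increasing them preserves the hypotheses and the bound is continuous. Put $\lambda=(R+D)/\gamma$. For $i\in M$, let $a_i$ be $0$ before the update in round $i$ and $1$ after it. Consider

$$\Phi=\frac1R\,\|\mathbf v-\lambda R\,\mathbf u\|^2+\frac1D\sum_{i\in M}(a_iD-\lambda d_i)^2 .$$

Initially $\mathbf v$ and all the $a_i$ vanish, so $\Phi\le\lambda^2(R+D)$. A correct round does not affect $\Phi$. A mistake in round $i$ adds $y_i\mathbf x_i$ to $\mathbf v$ and switches $a_i$ to $1$, which changes $\Phi$ by

$$\underbrace{\frac{\|\mathbf x_i\|^2+2y_i(\mathbf v\cdot\mathbf x_i)}{R}}_{\le R}+D-2\lambda\underbrace{\big(y_i(\mathbf u\cdot\mathbf x_i)+d_i\big)}_{\ge\gamma}\;\le\;R+D-2\lambda\gamma\;=\;-(R+D).$$

Since $\Phi$ is never negative, there are at most $\lambda^2$ mistakes. ∎

The worst case shows what $\Phi$ measures. Take $k$ orthogonal instances of length $R$, with labels different from $\operatorname{sign}(0)$, so that every round is a mistake. Let $\mathbf u$ point along $\sum_i y_i\mathbf x_i$ and let $\gamma=(R+D)/\sqrt k$. Then $d_i=D/\sqrt k$, the bound is attained, and $\Phi/(R+D)$ is at all times exactly the number of mistakes still to come.

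### 3.2 FROM MISTAKES TO TEST ERROR

This step is Helmbold and Warmuth's argument [7]. We write it out for the vote of Section 2, including ties.

**Theorem 2 (Helmbold and Warmuth)** *Let $k$ be the number of mistakes of the on-line perceptron on $m+1$ i.i.d. examples. The voted perceptron trained on the first $m$ of them misclassifies the last with probability at most $2\,\mathrm E[k]/(m+1)$.*

**Proof:** Call the last example $(\mathbf x,y)$, and let $N$ count the $r\in\{0,\dots,m\}$ for which $\operatorname{sign}(\mathbf w_r\cdot\mathbf x)\neq y$. If the vote is wrong, then either $ys\le-1$, or $s=0$ and $y\operatorname{sign}(0)\le0$. In both cases

$$0\ge y\big(s+\operatorname{sign}(0)\big)=\sum_{r=0}^m y\operatorname{sign}(\mathbf w_r\cdot\mathbf x)\ge m+1-2N.$$

By Markov's inequality, the vote is wrong with probability at most $2\,\mathrm E[N]/(m+1)$.

The vector $\mathbf w_r$ depends only on the first $r$ examples, so it is as likely to err on example $m+1$ as on example $r+1$. Summing over $r$ gives $\mathrm E[N]=\mathrm E[k]$. ∎

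### 3.3 COMBINING THE TWO BOUNDS

We can now state the main result of [5] in both of its forms.

**Corollary 3 (Freund and Schapire)** *Draw $m+1$ examples i.i.d., and let $M$ be the set of rounds in which the on-line perceptron errs on them. Let $I$ be either $\{1,\dots,m+1\}$ or $M$, and put*

$$R=\max_{i\in I}\|\mathbf x_i\|,\qquad D_{\mathbf u,\gamma}=\sqrt{\sum_{i\in I}\big(\max\{0,\gamma-y_i(\mathbf u\cdot\mathbf x_i)\}\big)^2},$$

*with $R=0$ if $I$ is empty. The voted perceptron trained for one pass on the first $m$ examples misclassifies the last with probability at most*

$$\frac{2}{m+1}\,\mathrm E\big[|M|\big]\;\le\;\frac{2}{m+1}\,\mathrm E\left[\inf_{\|\mathbf u\|=1,\ \gamma>0}\left(\frac{R+D_{\mathbf u,\gamma}}{\gamma}\right)^2\right].$$

*The probability and the expectations are over all $m+1$ examples.*

**Proof:** The first bound is Theorem 2. Since $M\subseteq I$, Theorem 1 applies to every sample and every pair $\mathbf u,\gamma$. Take the infimum over these pairs and then the expectation. (The infimum is measurable because, by continuity, a countable dense set of pairs suffices.) ∎

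The two choices of $I$ give Corollaries 4 and 5 of [5], respectively.

### 3.4 COMPARISON WITH EARLIER PROOFS

The simplest earlier proof of Theorem 1 that we know is the direct one (see [11, Chapter 8], and [2, Theorem 1] for a multiclass version). Let $k=|M|$ and let $\mathbf v$ be the final vector. One summation over the mistakes gives $\|\mathbf v\|^2\le kR^2$. A second gives the first inequality in

$$k\gamma\le\mathbf u\cdot\mathbf v+\sum_{i\in M}d_i\le\|\mathbf v\|+D\sqrt k\le(R+D)\sqrt k .$$

The middle inequality uses Cauchy–Schwarz twice, in $\mathbb R^n$ and in $\mathbb R^k$. One then solves for $k$.

All three proofs use the same facts about a mistaken example: $y_i(\mathbf v\cdot\mathbf x_i)\le0$, $\|\mathbf x_i\|\le R$ and $y_i(\mathbf u\cdot\mathbf x_i)+d_i\ge\gamma$. They differ in the work needed to turn these facts into the bound.

| | Reduction [5] | Direct proof | Section 3.1 |
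|---|---|---|---|
| Estimates accumulated over the run | 2 | 2 | 1 |
| Uses of Cauchy–Schwarz | 1 | 2 | 0 |
| Nonlinear inequality to solve for $k$ | yes | yes | no |
| Parameter to optimize | yes | no | no |
| Second run to compare with the first | yes | no | no |
| Separate remark for degenerate values | yes | no | yes |

The link with the reduction is exact. In the extended space of [5], with scale $\Delta=\sqrt{RD}$, the quantity $R\Phi$ is the squared distance from the extended perceptron vector to a multiple of the extended comparison vector. Verifying its decrease directly removes the need to construct that space, normalize the comparison vector or run the algorithm there.

## 4 CONCLUSIONS AND SUMMARY

The mistake bound for the perceptron, on separable and inseparable data alike, follows from one fact: the nonnegative quantity $\Phi/(R+D)$ starts no higher than the claimed bound and loses at least one at each mistake. The voted-perceptron bound then follows at full strength.

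The gain over the original proof is substantial. The gain over the direct proof is modest, and lies in the number of steps and tools rather than in length. The potential also has to be supplied in advance, so a reader who counts Cauchy–Schwarz as free may still prefer the direct proof. We claim no simplification of the on-line to batch step.
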